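# Sharp Efficiency Bounds for Distance-based Deepest Points at von Mises–Fisher Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every distance on the unit sphere of $\mathbb R^q$ defines a depth, whose deepest point estimates location. At von Mises–Fisher distributions, the cosine distance gives a fully efficient estimator, but it violates the triangle inequality. We determine what this inequality costs. We consider all fixed rotation-invariant distances that, as functions of the angle, are continuous and either of bounded variation or Hölder. In this class, no metric guarantees over all concentrations an asymptotic efficiency above $\Gamma(\frac q2)^2/\{\Gamma(\frac{q-1}2)\Gamma(\frac{q+1}2)\}$, and arc length attains the bound. The same bound holds whenever the deepest point has the exact fit property at some positive level. For each larger guarantee below one, we find the slowest rate at which the standardized gross-error sensitivity can grow with the concentration, and a distance achieving it. For a given concentration, we identify a most efficient metric on the circle. For $q\ge3$, we construct metrics whose efficiency is arbitrarily close to one on any bounded range of concentrations.

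## 1 Introduction

Observations on the unit sphere $\mathcal S^{q-1}$ of $\mathbb R^q$, $q\ge2$, have no natural ordering, and depth functions are one way to supply it. Extending the arc distance depth of Liu and Singh (1992), Pandolfo, Paindaveine and Porzio (2018) attached a depth to every bounded distance on $\mathcal S^{q-1}$. They studied the arc, cosine and chord distance depths (ADD, CDD and ChDD), and compared the efficiency and robustness of the three deepest points in simulations from von Mises–Fisher (vMF) distributions.

The CDD-deepest point is the spherical mean, which is the maximum likelihood estimator in that model. The cosine distance, however, is not a metric, and the spherical mean is not standardized-bias (SB) robust (Ko and Guttorp, 1988). The arc and chord distances are metrics, but their deepest points lose efficiency. Since the distance can be chosen freely, one may hope for a metric that is nearly as efficient as the cosine distance at all concentrations.

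Earlier work treats particular estimators, or tunes the loss to the model. Fisher (1985) studied the spherical median, which is the ADD-deepest point, and Ducharme and Milasevic (1987) the normalized spatial median. Ko and Chang (1993) developed the theory of regular $M$-estimators on spheres. The closest work is He and Simpson (1992). They proved SB-robustness for certain scale-adjusted $M$-estimators, and for a class of estimators, including the spherical median, that need no scale estimate. More recently, Lee and Jung (2024) showed that the cutoff of the Huber loss on a manifold can be tuned to give 95% efficiency at Gaussian-type distributions. To our knowledge, no bound was known on what a single distance can achieve over the whole vMF family.

We prove such a bound for rotation-invariant distances that satisfy a weak regularity condition, Assumption (A) below. No metric has a better worst-case efficiency than arc length. That efficiency is $2/\pi$ for $q=2$ and $\pi/4$ for $q=3$. The constants are the Gaussian efficiencies of the spatial median in $\mathbb R^{q-1}$ (Brown, 1983); what is new is that they cannot be improved. We also determine, in order of magnitude, how much robustness must be given up to exceed them.

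Section 2 fixes the framework and bounds the efficiency of a possibly nonsmooth distance. Section 3 contains the minimax result, and Section 4 the trade-off with robustness. Section 5 treats known or bounded concentrations, for which the circle behaves differently from higher-dimensional spheres. Section 6 discusses the scope of the results. Proofs are in the appendix.

## 2 Distances, exact fit and efficiency

Throughout, $k=q-1$, and a *distance* is a function
$$d(\theta,w)=\rho(\arccos\theta'w),\qquad \theta,w\in\mathcal S^{q-1},$$
with $\rho(0)=0$ and $\rho>0$ on $(0,\pi]$. It depends neither on the data nor on the sample size. We always impose the following condition.

**Assumption (A).** The function $\rho$ is continuous on $[0,\pi]$, and it is either of bounded variation or Hölder with some positive exponent.

Every continuous monotone $\rho$ qualifies, but monotonicity is not required. The ADD, CDD and ChDD correspond to $\rho(t)=t$, $1-\cos t$ and $2\sin(t/2)$. The depth of $\theta$ with respect to a distribution $H$ is
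$$D_d(\theta,H)=\max\rho-E_H[d(\theta,W)].$$
We call $d$ a *metric* if it satisfies the triangle inequality. This inequality has a statistical meaning. Let $\Delta_\theta$ denote the point mass at $\theta$.

**Definition 1 (Exact fit).** *The distance $d$ has the exact fit property at level $\varepsilon\in(0,\frac12]$ if, for every $\theta_0$ and every distribution $G$, the point $\theta_0$ is a deepest point of $(1-\varepsilon)\Delta_{\theta_0}+\varepsilon G$.*

By linearity in $G$, this holds if and only if
$$d(\theta_0,w)-d(\theta,w)\le\frac{1-\varepsilon}{\varepsilon}\,d(\theta_0,\theta)\qquad\text{for all }\theta_0,\theta,w.\tag{1}$$
Thus the metrics are precisely the distances with exact fit at level $1/2$. That metrics have this property is the majority theorem of Witzgall (1964).

Let $H_{\theta,\kappa}$, $\kappa>0$, be the vMF distribution, with density proportional to $\exp(\kappa\theta'w)$. Under $H_{\theta,\kappa}$, the angle $T=\arccos\theta'W$ has density $\pi_\kappa(t)\propto e^{\kappa\cos t}\sin^{k-1}t$, and we write $E_\kappa$ for expectations involving $T$. The Fisher information in each tangent direction is $\kappa^2E_\kappa[\sin^2T]/k$. Let $\hat\theta_n$ be a deepest point of a random sample of size $n$, with ties broken by any measurable rule.

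**Definition 2 (Efficiency).** *The efficiency of $d$ at concentration $\kappa$ is*
$$\operatorname{eff}(d,\kappa)=\liminf_{n\to\infty}\frac{k^2/(\kappa^2E_\kappa[\sin^2T])}{n\,\sup_\theta E_{H_{\theta,\kappa}}\|\hat\theta_n-\theta\|^2}.$$

The numerator is the information bound. We use the actual mean square error because Assumption (A) does not ensure asymptotic normality. The next result shows that a rough distance gains nothing from this.

**Theorem 1 (Sandwich bound without smoothness).**

*(i) If $\operatorname{eff}(d,\kappa)>0$, then $\rho$ is locally absolutely continuous on $(0,\pi)$. Its derivative $\psi$ satisfies $E_\kappa[\psi^2(T)]<\infty$ and $E_\kappa[\psi(T)\sin T]>0$, and*
$$\operatorname{eff}(d,\kappa)\le\frac{(E_\kappa[\psi(T)\sin T])^2}{E_\kappa[\psi^2(T)]\,E_\kappa[\sin^2T]}.\tag{2}$$

*(ii) If $\rho$ is Lipschitz and strictly increasing, then (2) holds with equality.*

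Part (ii) is the classical formula for regular $M$-estimators; see Ko and Chang (1993). The proof of Part (i) does not linearize $\hat\theta_n$. It uses the symmetry of the maximal sample depth in the observations.

## 3 Minimax efficiency

For $p\in[1,2]$, let $d_p$ be the distance associated with
$$\rho_p(t)=\int_0^t\sin^{p-1}s\,ds,$$
so that $d_1$ is arc length and $d_2$ is the cosine distance. Define
$$e_q(p)=\frac{\Gamma(\frac{k+p}2)^2}{\Gamma(\frac k2+1)\,\Gamma(\frac k2+p-1)}.$$
Since the digamma function is strictly increasing, $e_q(p)$ increases continuously from $e_q(1)$ to $e_q(2)=1$.

**Theorem 2 (Attainable efficiencies).** *For $p\in[1,2]$ and $\kappa>0$,*
$$\operatorname{eff}(d_p,\kappa)=e_q(p)\,\frac{I_{(q+p)/2-1}(\kappa)^2}{I_{q/2}(\kappa)\,I_{q/2+p-2}(\kappa)}\ \ge\ e_q(p),$$
*where $I_\nu$ is the modified Bessel function of the first kind. Moreover, $\operatorname{eff}(d_p,\kappa)\to e_q(p)$ as $\kappa\to\infty$.*

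Near the origin, $\rho_p(t)$ is of order $t^p$. The key result is that every distance with the same guarantee is at least as flat.

**Theorem 3 (Efficiency forces flatness).** *Let $p\in[1,2)$, and assume that $\operatorname{eff}(d,\kappa)\ge e_q(p)$ for all sufficiently large $\kappa$. Then*
$$E_\kappa[\psi^2(T)]=O(\kappa^{1-p})\ \text{ as }\kappa\to\infty,\qquad \rho(t)=O(t^p)\ \text{ as }t\to0.$$

No expansion of $\rho$ at the origin is assumed, so $\rho$ may behave differently at every scale. The proof averages over scales, in the spirit of the Hunt–Stein theorem, by means of a random walk on the concentration parameter.

For $p>1$, such flatness is incompatible with (1). This gives the main result.

**Theorem 4 (Minimaxity of the arc distance depth).** *If $d$ has the exact fit property at some level $\varepsilon>0$, and in particular if $d$ is a metric, then $\liminf_{\kappa\to\infty}\operatorname{eff}(d,\kappa)\le e_q(1)$. Consequently, over the rotation-invariant metrics satisfying (A),*
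$$\max_d\ \inf_{\kappa>0}\operatorname{eff}(d,\kappa)=e_q(1)=\frac{\Gamma(\frac q2)^2}{\Gamma(\frac{q-1}2)\,\Gamma(\frac{q+1}2)},$$
*and arc length attains the maximum.*

The bound does not depend on $\varepsilon$. Lowering the exact fit level from 50% to 0.1% therefore buys no worst-case efficiency.

Continuity cannot be dropped from Assumption (A). On the circle, $2\cdot\mathbb I[\theta\ne w]+1-\theta'w$ is a metric, since its nonzero values lie in $[2,4]$. Its sample deepest point is almost surely either the spherical mean or the observation nearest to it. These differ by at most the largest spacing, whose second moment is $O(n^{-2}\log^2n)$. This discontinuous metric thus has efficiency one at every $\kappa$.

## 4 Robustness properties

Write $w=(\cos t)\theta+(\sin t)\xi$, with $\xi$ a unit vector orthogonal to $\theta$. In regular cases, the influence function of the deepest point at $H_{\theta,\kappa}$ is $k\psi(t)\xi/(\kappa E_\kappa[\psi(T)\sin T])$. The information-standardized gross-error sensitivity (Hampel et al., 1986; He and Simpson, 1992) is then
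$$\gamma(d,\kappa)=\frac{(kE_\kappa[\sin^2T])^{1/2}\,\operatorname{ess\,sup}|\psi|}{E_\kappa[\psi(T)\sin T]}.$$
By Theorem 1, this formula defines $\gamma(d,\kappa)\in(0,\infty]$ whenever $\operatorname{eff}(d,\kappa)>0$. SB-robustness in this sense means that $\gamma(d,\kappa)$ is bounded in $\kappa$.

**Theorem 5 (Efficiency–robustness frontier).** *Let $p\in[1,2)$. If $\operatorname{eff}(d,\kappa)\ge e_q(p)$ for all sufficiently large $\kappa$, then*
$$\liminf_{\kappa\to\infty}\kappa^{-(p-1)/2}\gamma(d,\kappa)>0.$$
*The distance $d_p$ meets the efficiency requirement at every $\kappa$, and $\gamma(d_p,\kappa)=O(\kappa^{(p-1)/2})$ as $\kappa\to\infty$.*

In particular, no SB-robust deepest point in our class has a better worst-case efficiency than the spherical median. The table shows $e_q(p)$ at two points of the frontier.

| | $q=2$ | $q=3$ | $q=5$ | $q=10$ | smallest order of $\gamma$ |
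|---|---|---|---|---|---|
| $p=1$ | 0.637 | 0.785 | 0.884 | 0.946 | $1$ |
| $p=3/2$ | 0.927 | 0.953 | 0.973 | 0.987 | $\kappa^{1/4}$ |

## 5 Known or bounded concentration

Theorem 4 asks one metric to serve for all concentrations. We now allow the metric to use prior knowledge of $\kappa$.

### 5.1 The circle

For $q=2$, let $\tau$ be the unique solution in $(\pi/2,\pi)$ of
$$\int_0^\tau(\sin t-\sin\tau)\,e^{\kappa\cos t}\,dt=0.\tag{3}$$
Let $d^*_\kappa$ be the distance whose function $\rho$ has derivative $\psi^*_\kappa(t)=\sin(\max(t,\tau))$. It is proportional to arc length up to the angle $\tau$, and it has the increments of the cosine distance beyond $\tau$.

**Theorem 6 (A most efficient metric on the circle).** *Let $q=2$ and $\kappa>0$. Then $d^*_\kappa$ is a metric, and every rotation-invariant metric $d$ satisfying (A) has*
$$\operatorname{eff}(d,\kappa)\le\operatorname{eff}(d^*_\kappa,\kappa)=\frac{E_\kappa[\psi^*_\kappa(T)^2]}{E_\kappa[\sin^2T]}<1.$$

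As $\kappa\to0$, the bound tends to about $0.878$, while the efficiency of the ADD tends to $8/\pi^2\approx0.811$.

The function $\psi^*_\kappa$ is the $L^2(\pi_\kappa)$ projection of the sine function onto the nonincreasing functions. Feng et al. (2024) used projections of this type to find optimal convex losses in regression. Here, the projection argument alone gives optimality only among concave $\rho$. Theorem 6 shows that the other metrics, including the non-monotone ones pointed out by Pandolfo et al. (2018), do no better.

### 5.2 Higher dimensions

For $q\ge3$ there is no such gap.

**Theorem 7 (Nearly efficient metrics).** *For every $L>0$,*
$$d^{(L)}(\theta,w)=1-\theta'w+\frac{\log(1+L\|\theta-w\|)}{\log\{1+L^2/(1+2L)\}}$$
*is a metric. If $q\ge3$, then for every $K<\infty$,*
$$\lim_{L\to\infty}\ \inf_{0<\kappa\le K}\operatorname{eff}(d^{(L)},\kappa)=1.$$

For $q\ge3$, the minimax efficiency of metrics is therefore $1$ over every bounded range of concentrations, and $e_q(1)$ over the full range.

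## 6 Discussion

Among rotation-invariant distances satisfying (A), the worst-case vMF efficiency of the ADD can be improved only by giving up both exact fit and SB-robustness. If one accepts this, the distances $d_p$, which join the ADD to the CDD, achieve each guarantee with the smallest order of sensitivity. The restriction matters most for $q=2$ and $q=3$, since $e_q(1)\to1$ as $q\to\infty$.

The bounds do not apply to distances chosen from the data. They show that, for $M$-estimators of this form, an adjustment like the scale estimation in He and Simpson (1992) is necessary to combine SB-robustness with a higher guaranteed efficiency. We do not know whether Theorem 4 holds for all continuous metrics, including those that violate (A) or are not rotation-invariant.

## Appendix

A dot denotes a derivative, and $C$ is a constant whose value may change from line to line.

**Proof of Theorem 1.** (i) Fix $\theta_0$, and let $E$ denote expectation under $H_{\theta_0,\kappa}$. Replace $\hat\theta_n$ by $O'\hat\theta_n(OW_1,\dots,OW_n)$, where $O$ is an independent Haar orthogonal matrix. This is still a deepest point, it is equivariant in law, and its maximal risk is no larger. Hence
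$$V:=\limsup_n nE\|\hat\theta_n-\theta_0\|^2<\infty,\qquad \operatorname{eff}(d,\kappa)\le\frac{k^2}{\kappa^2V E_\kappa[\sin^2T]}.\tag{4}$$

For a smooth function $g$ on the sphere, put $L_g(\theta)=E[d(\theta,W)g(W)]$, and let $R=L_1$. These functions are smooth: in $L_g(O\theta_0)$, a change of variables moves $O$ onto $g$ and the vMF density. By rotational symmetry, the gradient of $R$ vanishes at $\theta_0$. Thus $E|R(\hat\theta_n)-R(\theta_0)|=O(1/n)$. Define
$$M_n(\theta)=\sum_{i\le n}d(\theta,W_i),\qquad Y_n=\min_\theta M_n(\theta),$$
$$Z_n(\theta)=M_n(\theta)-M_n(\theta_0)-n\{R(\theta)-R(\theta_0)\}.$$

*Step 1: re-optimizing after one more observation gains little.* Let $o_{\theta,r}(w)$ be the oscillation of $d(\cdot,w)$ on the ball of radius $r$ about $\theta$. The angle between $\theta$ and $W$ has a density bounded uniformly in $\theta$. Assumption (A) therefore gives $E[o_{\theta,r}(W)]\le Cr^\alpha$ for some $\alpha\in(0,1]$, with $\alpha=1$ in the case of bounded variation. In particular, $\operatorname{Var}Z_n(\theta)\le Cn\|\theta-\theta_0\|^\alpha$.

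Take a net of mesh $r=n^{-1/\alpha}$, of cardinality polynomial in $n$. At each net point, apply Bernstein's inequality to $Z_n(\theta)$ and to $\sum_io_{\theta,r}(W_i)$. The latter sum has bounded mean and variance. A union bound shows that, with probability at least $1-1/n$,
$$|Z_n(\theta)|\le C(n\|\theta-\theta_0\|^\alpha\log n)^{1/2}+C\log n\qquad\text{for all }\theta.$$
Since always $|Z_n|\le Cn$, Jensen's inequality and (4) give
$$0\le a_n:=nR(\theta_0)-EY_n\le E|Z_n(\hat\theta_n)|+C\le Cn^{1/2-\alpha/4}(\log n)^{1/2}.\tag{5}$$
As $nR(\theta)\ge EY_n$ for every $\theta$, it follows that $\theta_0$ minimizes $R$.

Let $G_n=Y_n+d(\hat\theta_n,W_{n+1})-Y_{n+1}$. Then $0\le G_n\le\max\rho$, and $EG_n=a_{n+1}-a_n+O(1/n)$. Summing over $N\le n<2N$ and using (5), we find a subsequence along which
$$\sqrt n\,(\log n)\,EG_n\to0.\tag{6}$$
Limits in Steps 2 and 3 are taken along this subsequence.

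*Step 2: a symmetry relation.* Let $g$ and $h$ be smooth with mean zero. Put $S_n(g)=\sum_{i\le n}g(W_i)$ and $m_n(g)=E[S_n(g)\hat\theta_n]$, and let $b_g$ be the tangential gradient of $L_g$ at $\theta_0$. Since $Y_{n+1}$ is symmetric in the observations,
$$E[Y_{n+1}S_n(g)h(W_{n+1})]=nE[Y_{n+1}g(W_1)h(W_2)]\tag{7}$$
is unchanged when $g$ and $h$ are exchanged.

Substitute $Y_{n+1}=Y_n+d(\hat\theta_n,W_{n+1})-G_n$ on the left of (7). The term in $Y_n$ vanishes. By Hoeffding's inequality, the probability that $|S_n(g)|>\sqrt n\log n$ decays faster than any power of $n$. Hence the term in $G_n$ is $o(1)$ by (6), and $E[|S_n(g)|\,\|\hat\theta_n-\theta_0\|^2]=o(1)$ by (4). By Taylor's formula, the remaining term is
$$E[S_n(g)L_h(\hat\theta_n)]=b_h'm_n(g)+o(1).$$
We conclude that
$$b_h'm_n(g)-b_g'm_n(h)\to0.\tag{8}$$

*Step 3: choice of $g$ and $h$.* Fix a unit vector $u\perp\theta_0$, and write $w=(\cos t)\theta_0+(\sin t)\xi$. For $\phi\in C_c^\infty(0,\pi)$ or $\phi=\sin$, the function $g_\phi(w)=\phi(t)u'\xi$ is smooth and has mean zero. Moreover,
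$$b_{g_\phi}=-\frac{\Lambda(\phi)}k\,u,\qquad\text{where }\Lambda(\phi)=-\int_0^\pi\rho\,\frac{d}{dt}(\phi\pi_\kappa)\,dt.$$
When $\rho$ is a polynomial in $\cos t$, this follows from $\nabla_\theta d(\theta_0,w)=-\dot\rho(t)\xi$ and integration by parts. Both sides are continuous in $\rho$ for the supremum norm, by the change of variables used above. So the identity holds for every continuous $\rho$.

Take $h=\kappa g_{\sin}$, which is the score along the geodesic $\theta_s=(\cos s)\theta_0+(\sin s)u$. By equivariance, the mean of $\hat\theta_n$ under $H_{\theta_s,\kappa}$ is $\lambda_n\theta_s$, and $\lambda_n\to1$ by (4). Differentiating at $s=0$ gives $m_n(h)=\lambda_nu$. Thus (8) becomes
$$\kappa\Lambda(\sin)\,u'm_n(g_\phi)\to\Lambda(\phi).$$
Now $E[S_n(g_\phi)^2]=nE_\kappa[\phi^2(T)]/k$ and, by symmetry, $E[(u'\hat\theta_n)^2]\le E\|\hat\theta_n-\theta_0\|^2/k$. The Cauchy–Schwarz inequality yields
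$$\Lambda(\phi)^2\le k^{-2}\kappa^2\Lambda(\sin)^2\,V\,E_\kappa[\phi^2(T)].$$
By the Riesz representation theorem, $\rho$ has a weak derivative $\psi$ on $(0,\pi)$, and
$$E_\kappa[\psi^2(T)]\le k^{-2}\kappa^2\Lambda(\sin)^2\,V.\tag{9}$$
Since $\rho$ is not constant, $V$ and $\Lambda(\sin)$ are nonzero. Integrating by parts on $[\eta,\pi-\eta]$ and letting $\eta\to0$ shows that $\Lambda(\sin)=E_\kappa[\psi(T)\sin T]$. Then (4) and (9) give (2).

It remains to find the sign of $\Lambda(\sin)$. Put $F(s)=R(\theta_s)$. The mean of $d(\theta_s,W)$ under $H_{\theta_r,\kappa}$ is $F(s-r)$. Differentiating at $r=0$ gives $\dot F(s)=-L_h(\theta_s)$, so that
$$\ddot F(0)=\kappa\Lambda(\sin)/k.\tag{10}$$
Since $\theta_0$ minimizes $R$, we get $\Lambda(\sin)>0$.

(ii) Theorem 3 of Pandolfo et al. (2018) states that $\theta_0$ is the unique deepest point when $\rho$ is strictly increasing and the density is a strictly increasing function of $\theta_0'w$. The identity (10) does not involve the estimator, and its right side is now positive. Hence $R(\theta)-R(\theta_0)\ge\|\theta-\theta_0\|^2/C$ for all $\theta$.

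Since $\rho$ is Lipschitz, $n^{-1/2}Z_n$ has sub-Gaussian increments for the Euclidean metric. Chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4) gives
$$E\sup_{\|\theta-\theta_0\|\le r}Z_n(\theta)^4\le Cn^2r^4.$$
Also, $Z_n(\hat\theta_n)\le-n\|\hat\theta_n-\theta_0\|^2/C$. Markov's inequality on dyadic shells then yields $P[\sqrt n\|\hat\theta_n-\theta_0\|>x]\le Cx^{-4}$. So $\hat\theta_n$ is consistent, and $n\|\hat\theta_n-\theta_0\|^2$ is uniformly integrable.

The loss is Lipschitz in $\theta$ and almost surely differentiable at $\theta_0$, and $R$ has a nonsingular Hessian. Theorem 5.23 of van der Vaart (1998), applied in a chart, gives asymptotic normality with the sandwich covariance. Its trace is
$$\frac{k^2E_\kappa[\psi^2(T)]}{(\kappa E_\kappa[\psi(T)\sin T])^2},$$
which is therefore the limit of $nE\|\hat\theta_n-\theta_0\|^2$. This holds for every sequence of tie-breaking rules, hence, by rotation, uniformly in $\theta_0$. $\square$

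**Proof of Theorem 2.** By Theorem 1(ii),
$$\operatorname{eff}(d_p,\kappa)=\frac{(E_\kappa[\sin^pT])^2}{E_\kappa[\sin^{2p-2}T]\,E_\kappa[\sin^2T]}.$$
The stated formula follows from $\int_0^\pi e^{\kappa\cos t}\sin^{2\nu}t\,dt=\sqrt\pi\,\Gamma(\nu+\frac12)(2/\kappa)^\nu I_\nu(\kappa)$. For $\mu,\nu\ge0$, Neumann's formula
$$I_\mu(\kappa)I_\nu(\kappa)=\frac2\pi\int_0^{\pi/2}I_{\mu+\nu}(2\kappa\cos s)\cos((\mu-\nu)s)\,ds$$
gives $I_\mu I_\nu\le I_{(\mu+\nu)/2}^2$, which proves the inequality. For both integrals, see Olver et al. (2010, §10.32). The limit follows from $I_\nu(\kappa)\sim e^\kappa/\sqrt{2\pi\kappa}$. $\square$

**Proof of Theorem 3.** Put $a=k/2+p-1>0$, $b=1-p/2\in(0,\frac12]$ and $y=1-\cos t$. Define
$$A(\kappa)=\int_0^\pi\psi(t)\sin^kt\;e^{-\kappa y}dt,\qquad B(\kappa)=\int_0^\pi\psi^2(t)\sin^{k-1}t\;e^{-\kappa y}dt,$$
and, for $j\in\{0,2b\}$,
$$N_j(\kappa)=\int_0^\pi y^{-j}\sin^{k+1}t\;e^{-\kappa y}dt=\int_0^2y^{k/2-j}(2-y)^{k/2}e^{-\kappa y}dy.$$
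By Theorem 1(i), there is $\kappa_0\ge1$ such that, for $\kappa\ge\kappa_0$, these integrals are finite and
$$A(\kappa)\ge\{e_q(p)B(\kappa)N_0(\kappa)\}^{1/2}>0.\tag{11}$$

Watson's lemma gives $N_j(\kappa)=2^{k/2}\Gamma(k/2+1-j)\kappa^{j-k/2-1}\{1+O(1/\kappa)\}$. Also, $k/2+1-2b=a$ and $e_q(p)=\Gamma(a+b)^2/\{\Gamma(k/2+1)\Gamma(a)\}$. We can therefore absorb the error term in a shift: for some $c>0$,
$$\left\{\frac{N_{2b}(\kappa)}{e_q(p)N_0(\kappa)}\right\}^{1/2}\le\frac{\Gamma(a)}{\Gamma(a+b)}(\kappa+c)^b\qquad(\kappa\ge\kappa_0).$$
Fubini's theorem, the Cauchy–Schwarz inequality and (11) now yield
$$\begin{aligned}\frac1{\Gamma(b)}\int_0^\infty A(\kappa+s)s^{b-1}ds&=\int_0^\pi\psi(t)\,y^{-b}\sin^kt\;e^{-\kappa y}dt\\&\le\{B(\kappa)N_{2b}(\kappa)\}^{1/2}\le\frac{\Gamma(a)}{\Gamma(a+b)}(\kappa+c)^bA(\kappa).\end{aligned}$$
The same bound with $|\psi|$ in place of $\psi$ justifies the use of Fubini's theorem.

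Set $U(x)=x^{a+b}A(x-c)>0$ for $x\ge x_0=\kappa_0+c$. With $x=\kappa+c$ and the substitution $x+s=x/z$, the last inequality becomes
$$E[U(x/Z)]\le U(x),\qquad Z\sim\operatorname{Beta}(a,b).$$
Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and put $X_i=x_0/(Z_1\cdots Z_i)$. Then $X_i\to\infty$ almost surely, and $U(X_i)$ is a positive supermartingale. For $L>x_0$, let $J$ be the first index with $X_J\ge L$. Optional stopping gives $E[U(X_J)]\le U(x_0)$.

Because $(1-z)^{b-1}$ is increasing, $P[Z\le z/2]\le2^{-a}P[Z\le z]$ for $z\in(0,1]$. Conditioning on the position before the last step, we get $P[X_J\le2L]\ge1-2^{-a}$. Hence every interval $[L,2L]$ with $L>x_0$ contains a point where $U\le U(x_0)/(1-2^{-a})$.

For large $\kappa$, take $L=(\kappa+c)/2$. We obtain $\kappa_1\in[\kappa/3,\kappa]$ with $A(\kappa_1)\le C\kappa^{-(k+p)/2}$. Since $B$ is decreasing, (11) gives
$$B(\kappa)\le B(\kappa_1)\le\frac{A(\kappa_1)^2}{e_q(p)N_0(\kappa_1)}\le C\kappa^{1-p-k/2}.$$
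The integral $\int_0^\pi e^{-\kappa y}\sin^{k-1}t\,dt$ is of exact order $\kappa^{-k/2}$, so the first claim follows.

For small $t$, take $\kappa=t^{-2}$ in the bound on $B$. This gives $\int_{t/2}^t\psi^2\le Ct^{2p-1}$, and hence $|\rho(t)-\rho(t/2)|\le Ct^p$. Summing over $t,t/2,t/4,\dots$ and using continuity at $0$ proves the second claim. $\square$

**Proof of Theorem 4.** Suppose that $\liminf_{\kappa\to\infty}\operatorname{eff}(d,\kappa)>e_q(1)$. Then Theorem 3 applies with some $p>1$. Divide a half great circle into $j$ equal arcs, apply (1) to each arc with $w$ the final endpoint, and add. This gives
$$0<\rho(\pi)\le\frac{1-\varepsilon}\varepsilon\,j\,\rho(\pi/j)=O(j^{1-p}),$$
which is impossible as $j\to\infty$. Arc length attains the bound by Theorem 2 with $p=1$. $\square$

**Proof of Theorem 5.** By the Cauchy–Schwarz inequality,
$$\gamma(d,\kappa)\ge\frac{\sqrt k\,\operatorname{ess\,sup}|\psi|}{(E_\kappa[\psi^2(T)])^{1/2}}.$$
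The numerator is positive and does not depend on $\kappa$, so Theorem 3 gives the lower bound. The claims on $d_p$ follow from Theorem 2 and the fact that $E_\kappa[\sin^sT]$ is of exact order $\kappa^{-s/2}$ for $s\ge0$. $\square$

For Theorem 6, write $f(t)=e^{-\kappa(1-\cos t)}$. The function $x\mapsto\int_0^x(\sin t-\sin x)f(t)\,dt$ has derivative $-\cos x\int_0^xf$, vanishes at $0$, and is positive at $\pi$. This shows that $\tau$ in (3) is well defined, and that
$$c:=\sin\tau=\max_{0<x\le\pi}\frac{\int_0^xf(t)\sin t\,dt}{\int_0^xf(t)\,dt}.\tag{12}$$
With $s=\sin t$, put
$$\omega=(s-c)f,\qquad v=\dot\omega=\{\cos t-\kappa s(s-c)\}f.$$

**Lemma 1.** *Let $g$ be continuous on $[0,\tau]$, with $g(0)=0$ and $g(x+y)\le g(x)+g(y)$ whenever $x,y\ge0$ and $x+y\le\tau$. Then $\int_0^\tau gv\ge0$.*

**Proof of Lemma 1.** We split the positive part of $v$ into a nonincreasing function and a small remainder, and then use subadditivity on each.

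*Step 1: bounds on $c$.* We claim that
$$c\le\tfrac34,\qquad c\le\tfrac23\ \text{ if }\kappa\ge1,\qquad \kappa c^2\le\tfrac2\pi<0.8^2.\tag{13}$$
Increasing $\kappa$ multiplies $f$ by a decreasing function, that is, by a mixture of indicators of intervals $[0,x]$. By (12), $c$ is therefore nonincreasing in $\kappa$. At $\kappa=0$, we have $c=\max_x(1-\cos x)/x=0.724\ldots$.

At $\kappa=1$, let $N=\int_{\pi/2}^\tau sf\le e^{-1}-e^{-2}$. Jensen's inequality gives $\int_0^{\pi/2}f\ge\frac\pi2e^{2/\pi-1}>1.09$. Hence $c\le(1-e^{-1}+N)/(1.09+N)<2/3$.

For the last bound, put $r=2\sin(t/2)$. Then $f=e^{-\kappa r^2/2}$, $\sin t\,dt=r\,dr$ and $dt\ge dr$. So $c$ is at most the mean of a half-normal law truncated from above, which is at most $\sqrt{2/(\pi\kappa)}$.

Put $\sigma=2\kappa c/(3\kappa+1)$ and $\beta=\arcsin\sigma$. Apply the three bounds in (13) for $\kappa\le1$, $1\le\kappa\le3/2$ and $\kappa\ge3/2$, respectively. We get
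$$\sigma\le\tfrac38,\qquad\cos\beta>0.927,\qquad\sqrt\kappa\,\sigma\le\tfrac23\sqrt\kappa\,c<0.534.\tag{14}$$
In particular $\cos\beta>c$, so $\pi/2+\beta<\tau$.

*Step 2: the shape of $v$.* On $[0,\pi/2]$, the ratio $v/f$ is positive while $s\le c$ and strictly decreasing afterwards. It is negative on $[\pi/2,\tau]$. So there is $m<\pi/2$ with $v>0$ on $[0,m)$ and $v<0$ on $(m,\tau]$.

Let $z(t)=2\sqrt\kappa\sin(t/2)$ and $\chi=\cos(t/2)$, so that $\sqrt\kappa\,s=z\chi$. At a point where $z=3/2$, (13) gives $-v/f\ge\chi^2/4-1.2\chi+1>0$. Therefore $z(m)\le3/2$.

On $[0,m]$,
$$\frac{\dot v}{f\cos t}=-\tan t+\kappa(c-3s)+\frac{\kappa^2s^2(s-c)}{\cos t}.$$
The right side decreases while $s\le c/2$. It is negative when $s\ge c/2$, because $v\ge0$ bounds its last term by $\kappa s$. Hence $v$ first increases and then decreases on $[0,m]$. As $v(0)=1$, the function $v_1=\min(v,1)$ is nonnegative and nonincreasing there.

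Let $v_2=v-v_1\ge0$ on $[0,m]$. The inequalities $\cos t\le1-s^2/2$ and $1+x\le e^x$ give $v\le e^{P(s)}$, where
$$P(s)=\tfrac12(3\kappa+1)s(\sigma-s)\le\frac{\kappa c^2}6\le\frac1{3\pi}.$$
So $v_2$ vanishes outside $[0,\beta]$, and $v_2\le1.06P(s)$ on that interval. Integrating the parabola and using (14),
$$\mu:=\int_0^mv_2\le\frac{1.06}{0.927}\cdot\frac{2\sigma}3\cdot\frac1{3\pi}<0.081\,\sigma.$$

*Step 3: there is $x\in[m+\beta,\tau]$ with $\omega(x)\ge\mu$.* Let $x$ be the largest $t\le\pi/2+\beta$ with $z(t)\le2.05$. Since
$$z(m+\beta)\le z(m)+z(\beta)\le1.5+\frac{\sqrt\kappa\,\sigma}{\cos(\beta/2)}<2.05,$$
we have $x\ge m+\beta$. Also, $f(x)\ge e^{-2.05^2/2}>0.12$.

If $x<\pi/2$, then $z(x)=2.05$, and
$$\sqrt\kappa\,\omega(x)\ge0.12\,(2.05/\sqrt2-0.8)>0.07>\sqrt\kappa\,\mu.$$
If $x\ge\pi/2$, then $\sin x\ge\cos\beta>0.927$, while $\mu<0.0304$. For $\kappa\ge1$, we get $\omega(x)\ge0.12\,(0.927-2/3)>0.031$. For $\kappa<1$, we have $f(x)\ge e^{-1-\sigma}>1/4$, so $\omega(x)\ge(0.927-3/4)/4>0.04$.

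*Step 4: conclusion.* By (3), $\int_0^\tau tv(t)\,dt=-\int_0^\tau\omega=0$. Subtracting a linear function from $g$, we may thus assume that $\int_0^mg=0$.

Integrating $g(t)\le g(y)+g(t-y)$ over $y\in[0,t]$ gives $tg(t)\le2\int_0^tg$. This says that $t^{-2}\int_0^tg$ is nonincreasing. It follows that $\int_0^tg\ge0$ for $t\le m$, and that $g\le0$ on $[m,\tau]$. Since $v_1$ is a mixture of indicators of intervals $[0,t]$ with $t\le m$, we get $\int_0^mgv_1\ge0$.

Let $M=\max_{[x,\tau]}g\le0$, attained at $t_*$. For $y\le\beta$, we have $t_*-y\ge m$, so $g(y)\ge g(t_*)-g(t_*-y)\ge M$. Hence $\int_0^mgv_2\ge M\mu$. Finally, $\int_m^\tau gv\ge M\int_x^\tau v=-M\omega(x)$. Adding the three bounds gives
$$\int_0^\tau gv\ge-M\{\omega(x)-\mu\}\ge0.\qquad\square$$

**Proof of Theorem 6.** The function $\rho$ of $d^*_\kappa$ is concave, strictly increasing and Lipschitz. So $d^*_\kappa$ is a metric, and Theorem 1(ii) applies. By (3), $E_\kappa[\psi^*_\kappa(T)\sin T]=E_\kappa[\psi^*_\kappa(T)^2]$, which gives the stated efficiency. It is below one because $\psi^*_\kappa$ is not proportional to the sine function.

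Let $d$ be a metric with $\operatorname{eff}(d,\kappa)>0$. Its function $\rho$ is subadditive. For $q=2$, the density $\pi_\kappa$ is bounded below, so Theorem 1(i) shows that $\rho$ is absolutely continuous on $[0,\pi]$. Integration by parts and Lemma 1 give
$$\int_0^\pi\psi\,(\sin-\psi^*_\kappa)f=\int_0^\tau\psi\,\omega=-\int_0^\tau\rho\,v\le0.$$
Thus $0<E_\kappa[\psi(T)\sin T]\le E_\kappa[\psi(T)\psi^*_\kappa(T)]$. The Cauchy–Schwarz inequality and (2) complete the proof. $\square$

**Proof of Theorem 7.** Put $\ell=\log\{1+L^2/(1+2L)\}$. Then $d^{(L)}(\theta,w)=\Phi(\|\theta-w\|)$, where $\Phi(r)=r^2/2+\ell^{-1}\log(1+Lr)$. If $x,y\ge0$ and $x+y\le2$, then $xy\le1$, and concavity of the logarithm gives
$$\log\frac{(1+Lx)(1+Ly)}{1+L(x+y)}\ge\log\Big(1+\frac{xyL^2}{1+2L}\Big)\ge xy\,\ell.$$
Hence $\Phi(x+y)\le\Phi(x)+\Phi(y)$. Since $\Phi$ is also increasing on $[0,2]$, $d^{(L)}$ is a metric.

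Its function $\rho$ is Lipschitz and strictly increasing, and
$$0\le\psi(t)-\sin t\le\frac{L}{\ell\,(1+2Lt/\pi)}.$$
For $q\ge3$, we have $\pi_\kappa(t)\le Ct$ uniformly in $\kappa\le K$. Therefore, as $L\to\infty$,
$$\sup_{\kappa\le K}E_\kappa[(\psi(T)-\sin T)^2]\le\frac C{\ell^2}\int_0^\pi\frac{L^2t}{(1+2Lt/\pi)^2}\,dt=O\Big(\frac1{\log L}\Big).$$
As $E_\kappa[\sin^2T]$ is bounded away from zero for $\kappa\le K$, the result follows from Theorem 1(ii). $\square$
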